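# A Short Proof of the Anchoring Dichotomy and the Oscillatory Escape for Fixed-Point Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Shehu's theorem on anchor schedules for the iteration $x_{n+1}=\theta_nx_0+(1-\theta_n)Tx_n$. Schedules whose density does not oscillate are slow on contractions or on rotations. An explicit oscillating schedule, by contrast, has the optimal order on contractions and solves the rotation by $\varphi$ in $O(\varphi^{-1}\varepsilon^{-1/\alpha_0})$ steps, where $\alpha_0=\log_2(3/2)$. This exponent is exact for almost every angle. We replace the Fourier analysis of the oscillating schedule by one telescoping inequality for the residual, which gives the upper bound directly and the lower bound through Jensen's formula. The argument also removes the exceptional set of accuracies from the lower bound and yields a residual rate for every nonexpansive map.

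## 1 Introduction

Consider a self-map $T$ of a real Hilbert space, with a fixed point $x^*$. We call $T$ *nonexpansive* when it is $1$-Lipschitz, and a *$\gamma$-contraction* when it is $\gamma$-Lipschitz for some $\gamma\in(0,1)$. Our subject is the iteration

$$x_{n+1}=\theta_nx_0+(1-\theta_n)Tx_n,\qquad \theta_n=\frac{c_n}{n+2},\tag{1}$$

with *anchor density* $c_n\in(0,1]$. The density may depend on the target accuracy $\varepsilon$ and on $D=\|x_0-x^*\|$, but not on $\gamma$.

### 1.1 The question and the answer

**Can one fixed schedule serve both contractions and rotations?** The main theorem of Shehu [S] answers this question. It is stated there in several parts, which we prove in the following form.

- *Dichotomy* (Theorem 3.1; [S, Theorems 3.14 and 3.33]). A density bounded below, even just on a set with bounded gaps, is polynomially slow on contractions. A density tending to zero is super-polynomially slow on rotations.
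- *Constant densities* (Theorem 3.3; [S, Theorems 3.1 and 3.9, Lemma 3.6]). A small constant density $c$ is fast on contractions, but its error on rotations decays like $\Gamma(c+1)(n\varphi)^{-c}$.
- *Escape* (Theorem 3.6; [S, Theorem 3.15]). A density alternating between $1$ and $\varepsilon/(96D)$ needs $O(\ln(D/\varepsilon)/(1-\gamma))$ steps on contractions and $O(\varphi^{-1}(D/\varepsilon)^{1/\alpha_0})$ steps on rotations.
- *Matching lower bound* (Theorem 3.8; [S, Theorem 3.21]). The exponent $1/\alpha_0$ is exact for almost every angle.

Three conclusions come out stronger. The contraction lower bound has order $\varepsilon^{-1}$ in place of $\varepsilon^{-1/3}$. The almost-everywhere bound holds at all accuracies simultaneously. Finally, the oscillating schedule has residual $O(Dn^{-\alpha_0})$ on every nonexpansive map. The last two points address questions left open in [S, Theorem 3.21(i) and Remark 3.16(c)].

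For completeness we also derive the exact oracle complexity of stochastic contractions [S, Corollary 5.10]. The other stochastic results of [S] are separate theorems and are not treated here.

### 1.2 Techniques

Let $R_n=\|x_n-Tx_n\|$ and $r_n=\prod_{k<n}(1-\theta_k)$. We show that, after time $m$, the ratio $R_n/r_n$ can grow by no more than a weighted variation of the remaining schedule. For an isometry, the same quantity limits its decrease.

On a rotation the residual is a fixed multiple of the error. Taking $m\approx1/\varphi$ therefore gives the upper bound. Letting $m\to\infty$ shows that $R_n/r_n$ converges. This ratio is the modulus of a *monic* polynomial in $e^{i\varphi}$, so its limit is positive almost everywhere, and that is the lower bound.

We thus need no estimate of the oscillating kernel, no division of exponential sums into wide and narrow pieces, and no uniqueness theorem for trigonometric series. We also avoid the real-analyticity of the limiting series. That property is inferred in [S, Appendix A] from uniform convergence of trigonometric polynomials, which does not suffice for it.

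### 1.3 Related work

**Deterministic iteration.** The scheme (1) is due to Halpern [H], and optimal Hilbert-space rates appear in [Li, PR]. The identity for consecutive increments behind Lemma 3.4 is a standard tool in the convergence theory going back to Wittmann [W]; see [Le, Lemma 3.1]. It appears in exactly our form in the proof of [BCL, Proposition 1]. What we add is its two-sided use on isometries, started at a time chosen from the angle. Lemma 3.7 is the classical argument that a nonzero Hardy-class function has nonzero boundary values almost everywhere [R, Chapter 17].

The schedules and test instances come from [S]. Our proofs of Theorems 3.1(ii)–(iii), 3.3(iii) and 3.6(i) condense arguments found there.

**Stochastic iteration.** Geometrically growing batches [BCN, Section 5.2] and two-point lower bounds [T, Chapter 2] are standard. Section 4 combines them as [S] does.

**Notation.** We write $\delta=1-\gamma$ and $\alpha_0=\log_2(3/2)$.

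**Outline.** Section 2 fixes conventions, Section 3 proves the main theorem, Section 4 adds noise, and Section 5 discusses what remains.

## 2 Setting and conventions

By translation and scaling, assume $x^*=0$ and $\|x_0\|=1$. The statements for general $D$ follow on replacing $\varepsilon$ by $\varepsilon/D$. Throughout, $0<\varepsilon\le1/4$.

The *hitting time* is the least $n$ with $\|x_n\|\le\varepsilon$. Its supremum over $\gamma$-contractions is $N_\gamma(\varepsilon)$. Its value for the rotation $Tx=e^{i\varphi}x$ on $\mathbb C$, with $x_0=1$ and $\varphi\in(0,\pi]$, is $N_\varphi(\varepsilon)$.

For nonexpansive $T$, induction gives $\|x_n\|\le1$, and hence $\|x_0-Tx_n\|\le2$ and $R_n\le2$. For a $\gamma$-contraction we have $\|x_{k+1}\|\le\gamma\|x_k\|+\theta_k$, so

$$\|x_n\|\le\gamma^{n-s}+\sum_{k=s}^{n-1}\theta_k\qquad(0\le s\le n).\tag{2}$$

For $Tx=zx$ on $\mathbb C$ and $x_0=1$, dividing (1) by $r_{n+1}$ and iterating gives

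$$x_n=r_n\sum_{k=0}^nb_kz^{n-k},\qquad b_0=1,\quad b_k=\theta_{k-1}/r_k\quad(k\ge1).\tag{3}$$

In particular, $x_n/r_n$ is a monic polynomial in $z$. Since $x_n=1$ when $z=1$, the iterate $x_n$ is a convex combination of $1,z,\dots,z^n$.

## 3 Deterministic separation: the dichotomy and the escape

### 3.1 The dichotomy for general densities

**Theorem 3.1 (Dichotomy).**

(i) *Let $a>0$, and suppose that any $G$ consecutive indices $k\ge n_1$ include one with $c_k\ge a$. There is $\varepsilon_0>0$, depending only on the schedule, such that*
$$N_\gamma(\varepsilon)\ge\frac{a\gamma^{G-1}}{4G\delta\varepsilon}\qquad\text{for all }\gamma\in(0,1),\ \varepsilon\le\varepsilon_0.$$

(ii) *Every schedule satisfies $N_\varphi(\varepsilon)>2\pi/(3\varphi)$. In particular, for each $B\ge1$, the angle $\varphi=\varepsilon^B$ requires more than $\varepsilon^{-B}$ steps.*

(iii) *If $\sum\theta_n<\infty$, there is $\varphi_0>0$ such that $N_\varphi(\varepsilon)=\infty$ for all $\varphi\le\varphi_0$ and $\varepsilon\le1/4$.*

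*Proof.* (i) Take $Tx=\gamma x$ and $x_0=1$. Since $c_n\le1$, we have $(n+2)x_{n+1}\ge c_n+\gamma(n+1)x_n$, and therefore

$$(n+1)x_n\ge\sum_{k<n}c_k\gamma^{n-1-k}.\tag{4}$$

Suppose $x_N\le\varepsilon$. Then $N\ge1$, $\theta_{N-1}\le\varepsilon$ by (1), and $\gamma^N\le\varepsilon$ by (3). Choosing $\varepsilon_0<\min\{\theta_k:k<2(n_1+G)\}$ forces $N\ge2(n_1+G)$.

Counting back from $N-1$, form $q=\lfloor(N-n_1)/G\rfloor$ groups of $G$ consecutive indices. Then $qG\ge N/2$, so $\gamma^{qG}\le\sqrt\varepsilon\le1/2$. Keeping one term of (4) from each group gives

$$2N\varepsilon\ge a\gamma^{G-1}\,\frac{1-\gamma^{qG}}{1-\gamma^G}\ge\frac{a\gamma^{G-1}}{2G\delta}.$$

(ii) By (3), $x_n$ lies in the convex hull of a unit-circle arc of length $n\varphi$. Thus $|x_n|\ge\cos(n\varphi/2)\ge1/2$ whenever $n\varphi\le2\pi/3$.

(iii) Choose $m\ge1$ with $\sum_{k\ge m}\theta_k<1/8$, and let $\varphi\le2/m$. Then $|x_n|\ge1/2$ for $n\le m$. Afterwards, $|x_{k+1}|\ge|x_k|-2\theta_k$ keeps $|x_n|>1/4$. ∎

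**Remark 3.2 (Recovering the original statements).** If $\liminf c_n\ge\underline c>0$, use (i) with $G=1$ and $a=\underline c/2$. For gaps bounded by $G$ and $\delta\le1/(2G)$, use $\gamma^{G-1}\ge1/2$. Since $N^3\ge N$, these give the cube-root bounds in [S, Theorems 3.14(i) and 3.33].

Parts (ii) and (iii) give the rotation alternatives of both theorems. As in [S], the angle in (ii) depends on $\varepsilon$, which is why no hypothesis on the density is needed. Remark 3.10 gives a version with a fixed angle.

### 3.2 Constant densities and the rotation law

**Theorem 3.3 (The tradeoff for constant densities).** *Let $c_n\equiv c$.*

(i) *If $c=1$, then $N_\gamma(\varepsilon)\ge(1-2\varepsilon)/(\delta\varepsilon)$. On rotations, uniformly in $\varphi$,*
$$|x_n|=\frac{2|\sin(n\varphi/2)|}{n\varphi}+O(1/n).$$

(ii) *If $c\le\varepsilon/4$, then $\|x_n\|\le3\varepsilon/4$ on every $\gamma$-contraction for all $n\ge2\ln(2/\varepsilon)/\ln(1/\gamma)$. Some rotation requires more than $\varepsilon^{-1/c}$ steps.*

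(iii) *If $c<1$ and $n\varphi\ge1$, then on the rotation by $\varphi$,*
$$|x_n|=\Gamma(c+1)(n\varphi)^{-c}\bigl(1+O_c(\varphi^c+(n\varphi)^{c-1})\bigr).$$

*Proof.* (i) At the hitting time $N$ of $Tx=\gamma x$, inequality (4) gives $(N+1)\varepsilon\ge(1-\gamma^N)/\delta\ge(1-\varepsilon)/\delta$. This implies the first claim. On a rotation, (3) reads $x_n=\frac1{n+1}\sum_{k\le n}e^{ik\varphi}=\frac1n\sum_{k<n}e^{ik\varphi}+O(1/n)$. Sum the geometric series and use $1/\sin(\varphi/2)=2/\varphi+O(1)$.

(ii) Taking $s=\lfloor n/2\rfloor$ in (2) gives $\|x_n\|\le\gamma^{n/2}+c$. The rotation claim is Theorem 3.1(ii) with $B=1/c$.

(iii) We compare (3) with the binomial series $(1-w)^{-c}=\sum\beta_kw^k$, whose coefficients $\beta_k=\Gamma(k+c)/(\Gamma(c)\,k!)$ decrease to zero. Put $K=1/\Gamma(2-c)$. By Stirling's formula,
$$r_n=K\,\frac{\Gamma(n+2-c)}{\Gamma(n+2)}=Kn^{-c}\bigl(1+O_c(1/n)\bigr),$$
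and both $Kb_k$ and $\Gamma(c+1)\beta_k$ equal $ck^{c-1}+O_c(k^{c-2})$. Their difference is therefore absolutely summable.

At $w=e^{-i\varphi}$, Abel summation bounds the tail of the binomial series by $2\beta_{n+1}/|1-w|$. Hence
$$K\sum_{k\le n}b_kw^k=\Gamma(c+1)(1-w)^{-c}+O_c\bigl(1+n^{c-1}/\varphi\bigr).$$
Take moduli, multiply by $r_n/K$, and use $|1-w|^{-c}=\varphi^{-c}+O(1)$ and $1/n\le\varphi$. ∎

### 3.3 The residual lemma and the oscillatory escape

The next two lemmas allow $c_n=0$. Define
$$V_m=\sum_{k\ge m}\frac{|\theta_{k+1}-\theta_k|}{r_{k+1}}.$$

**Lemma 3.4 (Residual lemma).** *Let $T$ be nonexpansive and $V_m<\infty$. For all $n\ge m$,*
$$\frac{R_n}{r_n}-\frac{R_m}{r_m}\le4V_m.$$
*If $T$ is an isometry, the absolute value of the left side obeys the same bound.*

*Proof.* Put $d_k=\|x_{k+1}-x_k\|$. Subtracting consecutive instances of (1) gives
$$x_{k+2}-x_{k+1}=(1-\theta_k)(Tx_{k+1}-Tx_k)+(\theta_{k+1}-\theta_k)(x_0-Tx_{k+1}).$$
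Thus $d_{k+1}-(1-\theta_k)d_k\le2|\theta_{k+1}-\theta_k|$. Dividing by $r_{k+1}$ and summing,
$$\frac{d_n}{r_n}-\frac{d_m}{r_m}\le2(V_m-V_n).$$
For an isometry, the reverse triangle inequality gives both estimates in absolute value.

Since $\theta_k\to0$ and $r_k$ is nonincreasing,
$$|d_k-R_k|\le\|x_{k+1}-Tx_k\|\le2\theta_k\le2\sum_{l\ge k}|\theta_{l+1}-\theta_l|\le2r_kV_k.$$
Replacing $d_n,d_m$ by $R_n,R_m$ therefore costs at most $2V_n+2V_m$. ∎

The *oscillating schedule with parameter $c\in[0,1/4]$* has $c_0=c_1=1$ and, for $m=2,4,8,\dots$,

$$c_n=\begin{cases}1,&m\le n<3m/2,\\ c,&3m/2\le n<2m.\end{cases}\tag{5}$$

Note that $r_2=1/3$. The schedule of [S, Theorem 3.15] is the case $c=\varepsilon/96$.

**Lemma 3.5 (Dyadic scales).** *For the schedule (5) and $m=2,4,8,\dots$,*
$$\frac35\le\frac23\Bigl(1-\frac c3\Bigr)\le\frac{r_{2m}}{r_m}\le\frac23\Bigl(1+\frac1m\Bigr),\qquad V_m\le\frac{15}{m\,r_m}.$$

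*Proof.* Over $[m,3m/2)$, the product of the factors $1-\theta_k$ telescopes to $(m+1)/(3m/2+1)$. This lies between $\frac23$ and $\frac23(1+\frac1m)$. Over $[3m/2,2m)$, the $\theta_k$ sum to at most $c/3$, so the product lies between $1-c/3$ and $1$.

The schedule is nonincreasing on $[m,2m)$, so
$$\sum_{k=m}^{2m-1}|\theta_{k+1}-\theta_k|\le\theta_m+\theta_{2m}\le\frac3{2m}.$$
Apply this on each interval $[2^{i-1}m,2^im)$, where $r_{k+1}\ge(3/5)^ir_m$. We obtain
$$V_m\le\frac3{m\,r_m}\sum_{i\ge1}\Bigl(\frac56\Bigr)^i=\frac{15}{m\,r_m}.\qquad∎$$

**Theorem 3.6 (Oscillatory escape).** *Use the schedule (5) with $c=\varepsilon/96$.*

(i) *On every $\gamma$-contraction, $\|x_n\|\le3\varepsilon/4$ for some $n\le8\ln(2/\varepsilon)/\delta$.*

(ii) *For every $\varphi\in(0,\pi]$, we have $N_\varphi(\varepsilon)\le8\pi\varphi^{-1}(44/\varepsilon)^{1/\alpha_0}$.*

(iii) *On every nonexpansive map, $R_n\le200\,n^{-\alpha_0}$ for all $n\ge2$.*

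*Proof.* (i) Let $L=\ln(2/\varepsilon)/\delta$, and let $m$ be the power of two in $[2L,4L)$. Taking $s=3m/2$ in (2) gives $\|x_{2m}\|\le\gamma^{L}+c/3\le3\varepsilon/4$.

For the other two parts, Lemmas 3.4 and 3.5 give, for any power of two $m\ge2$,

$$R_n\le\frac{r_n}{r_m}\Bigl(R_m+\frac{60}m\Bigr)\quad(n\ge m),\qquad\frac{r_{2^im}}{r_m}\le e^{2/m}\Bigl(\frac23\Bigr)^i\le e\,2^{-i\alpha_0}.\tag{6}$$

(ii) On the rotation, $R_n=\lambda|x_n|$ with $\lambda=2\sin(\varphi/2)\ge2\varphi/\pi$. Let $m$ be the power of two in $[2\pi/\varphi,4\pi/\varphi)$, so that $m\lambda\ge4$. Dividing (6) by $\lambda$ yields
$$|x_{2^im}|\le e\,2^{-i\alpha_0}(1+15)\le44\cdot2^{-i\alpha_0}.$$
The least $i$ making the right side at most $\varepsilon$ satisfies $2^i\le2(44/\varepsilon)^{1/\alpha_0}$.

(iii) Take $m=2$ in (6). If $2^{i+1}\le n<2^{i+2}$, then $R_n\le32e\,2^{-i\alpha_0}\le72e\,n^{-\alpha_0}$. ∎

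### 3.4 The lacunarity law for almost every angle

**Lemma 3.7 (Monic polynomials).** *Let $p_n$ be monic polynomials. Suppose that the functions $f_n(\varphi)=|p_n(e^{i\varphi})|$ are bounded in $L^1(-\pi,\pi)$ and converge almost everywhere. Then $\inf_nf_n(\varphi)>0$ for almost every $\varphi$.*

*Proof.* Jensen's formula gives $\int_{-\pi}^{\pi}\ln|e^{i\varphi}-a|\,d\varphi=2\pi\ln\max\{1,|a|\}\ge0$ for every $a\in\mathbb C$. Factoring $p_n$, we get $\int\ln f_n\ge0$. The nonnegative functions $f_n-\ln f_n$ therefore have bounded integrals, and Fatou's lemma shows that $\lim f_n>0$ almost everywhere. Each individual $f_n$ has only finitely many zeros. ∎

**Theorem 3.8 (Matching lower bound).** *Use the schedule (5) with $c=\varepsilon/96$. For almost every $\varphi\in(0,\pi]$ there is $\kappa(\varphi)>0$ such that*
$$N_\varphi(\varepsilon)\ge\kappa(\varphi)\,\varphi^{-1}\varepsilon^{-1/\alpha_0}\qquad\text{for every }\varepsilon\in(0,1/4].$$

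*Proof.* Let $f_n(\varphi,c)$ be the value of $R_n/r_n$ on the rotation by $\varphi\in[-\pi,\pi]$ under the schedule (5). It is continuous in $c$. By (3), it is the modulus of the monic polynomial $(z-1)x_n/r_n$ at $z=e^{i\varphi}$. Lemmas 3.4 and 3.5 give, for all $\varphi$ and $c\in[0,1/4]$,

$$|f_n-f_{2^j}|\le\frac{60}{2^jr_{2^j}}\le90\Bigl(\frac56\Bigr)^{j-1}\qquad(n\ge2^j,\ j\ge1).\tag{7}$$

So the $f_n$ are uniformly bounded and converge. By Lemma 3.7, $\mu:=\inf_nf_n(\varphi,0)>0$ for almost every $\varphi$. Fix such an angle.

Choose $j$ so that the right side of (7) is at most $\mu/4$. For all sufficiently small $c$, continuity gives $f_n(\varphi,c)\ge3\mu/4$ for the finitely many $n\le2^j$. Then (7) gives $f_n(\varphi,c)\ge\mu/2$ for every $n$, and so
$$|x_n|\ge R_n/2\ge\mu r_n/4.$$

If $2^i\le n<2^{i+1}$, Lemma 3.5 and the inequality $1-c/3\ge2^{-c}$ give
$$r_n\ge r_{2^{i+1}}\ge\tfrac13\,2^{-i(\alpha_0+c)}\ge\tfrac13\,n^{-\alpha_0-c}.$$
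Consequently, as $\varepsilon\to0$,
$$N_\varphi(\varepsilon)\ge\Bigl(\frac{\mu}{12\varepsilon}\Bigr)^{1/(\alpha_0+\varepsilon/96)}=(1+o(1))\Bigl(\frac{\mu}{12\varepsilon}\Bigr)^{1/\alpha_0},$$
because $\varepsilon\ln(1/\varepsilon)\to0$. For $\varepsilon$ bounded away from zero, use $N_\varphi(\varepsilon)\ge1$ and decrease $\kappa(\varphi)$. ∎

**Remark 3.9 (Recovering the metric law).** Theorems 3.6 and 3.8 show that, for almost every $\varphi$,
$$\lim_{\varepsilon\to0}\frac{\ln N_\varphi(\varepsilon)}{\ln(1/\varepsilon)}=\frac1{\alpha_0}.$$
They contain [S, Theorem 3.21(i)], without its restriction to a full-density set of accuracies. For $\beta<1/\alpha_0$, the indicator of $\{\varphi:N_\varphi(\varepsilon)<\varphi^{-1}\varepsilon^{-\beta}\}$ tends to zero almost everywhere. By dominated convergence the measure of this set tends to zero, which is part (ii) of that theorem. Part (iii) follows from our Theorem 3.1(ii). This completes the proof of the main theorem.

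**Remark 3.10 (The dichotomy at a fixed angle).** The following strengthening is not needed above. Suppose $\sum_{k<n}\theta_k=o(\ln n)$, as happens when $c_n\to0$. Then $r_n=n^{-o(1)}$, so $b_k=O(k^{-7/8})$.

The sums $S_n=\sum_{k\le n}b_ke^{-ik\varphi}$ thus have an $L^2$ limit $S$, and $\|S-S_{j^2}\|_2^2=O(j^{-3/2})$ is summable. Hence $S_{j^2}\to S$ almost everywhere. The $b_k$ between $j^2$ and $(j+1)^2$ sum to $O(j^{-3/4})$, so $S_n\to S$ almost everywhere.

Lemma 3.7, applied to $x_n/r_n$, now gives $|x_n|\ge\mu(\varphi)r_n$ with $\mu(\varphi)>0$ for almost every $\varphi$. At each such *fixed* angle, $\varepsilon^BN_\varphi(\varepsilon)\to\infty$ as $\varepsilon\to0$, for every $B$.

## 4 The contraction regime: oracle complexity with noise

Suppose now that a query at $x$ returns $Tx+\xi$, with fresh centered noise satisfying $\mathbb E\|\xi\|^2\le\sigma^2$, where $\sigma>0$. The modulus $\gamma$ is known, the fixed point is unknown, and $\|x_0-x^*\|\le1$.

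**Theorem 4.1 (Exact rate).** *For anchored and Krasnoselskii–Mann schemes, the minimax query budget for $\mathbb E\|\hat x-x^*\|\le\varepsilon$ is*
$$\Theta\Bigl(\frac{\sigma^2}{\delta^2\varepsilon^2}+\frac{\ln(1/\varepsilon)}{\delta}\Bigr),$$
*uniformly for $\gamma$ bounded away from zero. The first term is a lower bound for arbitrary algorithms.*

*Proof.* *Upper bound.* Let $N=\lceil2\ln(1/\varepsilon)/\delta\rceil$. For $k<N$, let $x_{k+1}$ be the average of $m_k=\lceil\sigma^2\gamma^{N-1-k}/(\delta\varepsilon^2)\rceil$ queries at $x_k$. The total cost is at most $N+\sigma^2/(\delta\varepsilon)^2$.

Put $w_k=\mathbb E\|x_k-x^*\|^2$. The bound $w_k\le\varepsilon^2\gamma^{k-N}$ holds at $k=0$. Since the noise is centered, it propagates:
$$w_{k+1}\le\gamma^2w_k+\sigma^2/m_k\le(\gamma+\delta)\,\varepsilon^2\gamma^{k+1-N}.$$
Thus $w_N\le\varepsilon^2$.

*Noise term.* Take $x_0=0$ and $T_\pm x=\gamma x\pm2\varepsilon\delta$ on $\mathbb R$, with Gaussian noise of variance $\sigma^2$. Each query contributes Kullback–Leibler divergence $8\varepsilon^2\delta^2/\sigma^2$, wherever it is placed. By the chain rule and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the two laws of a transcript of $M$ queries satisfy $\mathrm{TV}\le2\varepsilon\delta\sqrt M/\sigma$.

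The fixed points are $4\varepsilon$ apart, so the two expected errors sum to at least $4\varepsilon(1-\mathrm{TV})$. Accuracy $\varepsilon$ on both instances forces $\mathrm{TV}\ge1/2$, and hence $M\ge\sigma^2/(16\delta^2\varepsilon^2)$.

*Deterministic term.* Take $Tx=\gamma x$ and $x_0=1$, without noise. Each step of the scheme forms a convex combination of $x_0$, $x_n$ and $Tx_n$, so $x_n\ge\gamma^n$. At least $\ln(1/\varepsilon)/\ln(1/\gamma)\ge\gamma\ln(1/\varepsilon)/\delta$ steps are needed. ∎

## 5 Discussion and future research

**(i) The boundary.** The lacunarity boundary of [S] consists of two facts: bounded gaps force polynomial contraction time (Theorem 3.1(i)), and the dyadic gaps of (5) permit an escape (Theorem 3.6). Unbounded gaps alone do not guarantee an escape. For example, take $c_n=1$ at powers of two and $c_n=1/(n+2)$ elsewhere. Then $\sum\theta_n<\infty$, and Theorem 3.1(iii) applies.

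**(ii) General norms.** Neither (2) nor Lemma 3.4 uses an inner product. Parts (i) and (iii) of Theorem 3.6 therefore hold in every normed space.

**(iii) Exceptional angles.** The proof of Theorem 3.8 applies to every angle with $\inf_nf_n(\varphi,0)>0$. It does not identify these angles arithmetically, so it does not settle the pointwise statement of [S, Conjecture 3.22].

## References

[BCL] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996, 2026.

[BCN] L. Bottou, F. E. Curtis and J. Nocedal, *Optimization methods for large-scale machine learning*, SIAM Review 60 (2018), 223–311.

[H] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[Le] L. Leuştean, *Rates of asymptotic regularity for Halpern iterations of nonexpansive mappings*, J. Universal Computer Science 13 (2007), 1680–1691; arXiv:0710.1692.

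[Li] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optimization Letters 15 (2021), 405–418.

[PR] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proceedings of ICML, 2022.

[R] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.

[S] Y. Shehu, *Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations*, arXiv:2610.00295, 2026.

[T] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[W] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. 58 (1992), 486–491.
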